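# The Infinite-horizon Constrained LQR Problem is EXPTIME-complete for a Fixed Plant with One Saturating Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for the infinite-horizon constrained linear quadratic regulator unroll the dynamics until the constraints cease to matter. We prove that a cost of this kind is unavoidable. We construct one controllable, Lyapunov stable plant with a scalar input $|u|\le1$, no state constraints and positive definite weights. For this plant, comparing the optimal input at a given rational state with a fixed threshold is EXPTIME-complete. Moreover, no algorithm makes the comparison in time $T^{1-\varepsilon}$, up to polynomial factors in the bit length, where $T$ is the least sufficient horizon. These bounds rest on no unproved hypothesis. If the setpoint lies on the input bound, the existence of a sufficient horizon is undecidable. Finally, when a stable single-input plant is part of the instance, finding the optimal input to constant accuracy is PSPACE-complete.

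## I. Introduction

Without constraints, the linear quadratic regulator (LQR) is found by solving one Riccati equation, after which each input costs one matrix-vector product [1]. No comparable description is known once the actuator saturates. The case of a bounded scalar input goes back to Letov, and Johnson and Wonham showed that clipping the linear law is not optimal in general [2]. In practice the *constrained LQR (CLQR)* is usually replaced by a finite-horizon approximation, as in *model predictive control (MPC)*.

Exact methods rely on the fact that the optimal trajectory eventually follows the unconstrained law. The authors of [3] and [5] lengthen the horizon of a quadratic program (QP) until this happens, while [4] bounds a sufficient horizon offline. In [6] and [7] the piecewise affine law is tabulated on a bounded set of states. Stathopoulos, Korda and Jones [8] run an accelerated proximal method on the infinite-dimensional dual and let the iterations discover the horizon. All these methods do work at least proportional to the horizon, which can be exponential in the bit length of the state. It is natural to ask whether this expense belongs to the methods or to the problem. The data are time-invariant and the problem is strongly convex, so one could hope for an analogue of the Riccati equation, at least for a single input.

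Known hardness results concern other questions; see [9] for a survey. The work [10] relates reachability under polytopic input constraints to the Positivity problem. Löfberg [11] proves that global stability of linear MPC is undecidable, using multi-input controllers of horizon one, which are easy to evaluate. Serry and Liu [12] study LQR values for succinctly described plants. The closest precedent is due to Balaji et al. [13], who prove that choosing the first action in a Markov decision process with a binary horizon is EXPTIME-complete. There the model and the horizon are part of the instance. We know of no earlier lower bound for evaluating the CLQR law.

We show that the expense belongs to the problem. For one fixed plant with one saturating input, evaluating the optimal law (i) is EXPTIME-complete and (ii) requires time almost linear in the horizon. Since the plant is fixed, no offline computation can help. We also prove that (iii) finiteness of the horizon is undecidable when the setpoint lies on the bound, and that (iv) constant accuracy is PSPACE-complete when the plant may vary.

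Our approach is to make the optimal input carry out the computation of a Turing machine. We start from the stack encoding of Siegelmann and Sontag [14] and from the familiar link between rectifiers and complementarity [15]; see [16] for related static inverse optimization results. Three obstacles remain. First, an optimizer anticipates, so later steps of a computation disturb earlier ones. We cancel this effect exactly by pairing each rectifier with its mirror image. Second, there is only one input and the cost is time-invariant. We interleave the signals along a Sidon-type set [17]. Third, the origin is interior to the constraint set, so small signals see no constraint. We use a large oscillation of the plant to hold every seventh input sample exactly at the edge of saturation.

Section II states the problem and Section III gives the construction. Section IV proves the main theorem, and Section V treats finite accuracy. Appendix A lists the standard results that we use, and Appendices B to E contain the remaining proofs.

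## II. Problem statement and condensed form

We consider

$$
\begin{array}{ll}
\text{minimize} & J=\frac12\sum_{t=0}^{\infty}\left(x_t^\top Qx_t+Ru_t^2\right)\\
\text{subject to} & x_{t+1}=Ax_t+Bu_t,\quad x_0=x,\quad u_t\in\mathcal U,
\end{array}\tag{1}
$$

where $x_t\in\mathbb R^n$ and $\mathcal U\subset\mathbb R$ is a closed interval containing zero.

**Assumption 1.** The data are rational, $(A,B)$ is stabilizable, $Q\succeq0$, $R>0$, and the optimal value $V(x)$ is finite for every $x$.

The optimal input sequence then exists and is unique. Its first element $\kappa(x)$ is the CLQR law. When $Q\succ0$, we write $P_{\rm LQ}$ and $K_{\rm LQ}$ for the unconstrained Riccati solution and gain. The *optimal horizon* $T^\star(x)\in\mathbb N\cup\{\infty\}$ is the least $T$ such that the optimal trajectory satisfies $u_t=K_{\rm LQ}x_t$ for all $t\ge T$. The bit length of a rational vector $x$ is $\ell(x)$. Running times refer to deterministic multitape Turing machines.

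Let $(Sy)_t=y_{t-1}$ be the delay, and let $a_+=\max\{a,0\}$ componentwise. For $G=\sum_lG_lS^l$, the adjoint is $G^\star=\sum_lG_l^\top S^{-l}$, and $G$ is *symmetric* if $G=G^\star$. Its degree is the largest $|l|$ with $G_l\ne0$. For scalar $G$ we put $\|G\|_1=\sum_l|G_l|$, and inequalities between symmetric Laurent polynomials are meant on the unit circle. Other norms and inner products are those of $l^2$ unless indicated.

Our fixed plants have the form

$$
\psi y=u,\qquad x_t=(y_{t-1},\dots,y_{t-n}),\tag{2}
$$

where $\psi$ is a rational polynomial in $S$ with constant term one. Such a plant is controllable. The next lemma lets us design the Hessian of the cost instead of $Q$.

**Lemma 1.** *Let $G$ be a rational symmetric Laurent polynomial, and let $R>0$ be rational with $G-R\psi^\star\psi>0$. For every $n>\max\{\deg G,\deg\psi\}$ there is a rational $Q\succ0$ such that*

$$
J(y+\delta)=J(y)+\langle Gy,\delta\rangle+\tfrac12\langle\delta,G\delta\rangle\tag{3}
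$$

*for all square summable $y$ and $\delta$ with $\delta_t=0$ for $t<0$.*

*Proof.* Expanding the squares shows that (3) holds whenever $Q$ is symmetric and $\sum_{i,j}Q_{ij}S^{j-i}=G-R\psi^\star\psi$. For small $\epsilon>0$, the Fejér–Riesz theorem gives a real polynomial $q$ of degree less than $n$ with $q^\star q=G-R\psi^\star\psi-n\epsilon$. Identifying $q$ with its coefficient vector, $qq^\top+\epsilon I$ is a positive definite solution. The rational solutions of a rational linear system are dense among its real solutions. ∎

Since $Q\succ0$, the cost is finite exactly when $y$ is square summable.

## III. Simulation using a single input

Fix a Turing machine $\mathsf M$ and let $\omega$ be an input word. Constants, including those hidden in $O(\cdot)$, depend only on $\mathsf M$. If $\mathsf M$ halts on $\omega$, we put $\vartheta=1$ for acceptance and $\vartheta=-1$ for rejection. In that case $N\ge1$ denotes the running time of the equivalent stack machine of Appendix B, which is at most a constant multiple of that of $\mathsf M$.

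### A. A scalar complementarity problem

We begin with a rectifier network that runs $\mathsf M$ forward in time and sends the answer back to time zero.

**Lemma 2.** *There are rational square matrices $W_1,W_2$ with the following property. Fix a rational $\gamma\in(0,1)$ and let $\mathcal W=\gamma(W_1S+W_2S^{-1})$. For every $\omega$ there is a nonnegative vector sequence $z$, vanishing for $j<-1$, such that $a=\mathcal Wz$ satisfies*

$$
a_j=0\quad(j<0),\qquad z_j=(a_j)_+,\quad\|a_j\|_\infty\le9\gamma^j\quad(j\ge0).
$$

*The vector $z_{-1}$ has entries at most $1/\gamma$ and is computable in polynomial time. If $\mathsf M$ halts, the first entry of $z_0$ is $8+\vartheta\gamma^{8N}$, and $a_j=0$ for $j\ge4N+3$. Otherwise that entry is $8$, and $z_j\neq0$ for infinitely many $j$.*

The proof is in Appendix B. We now turn this network into the optimality conditions of a scalar time-invariant problem.

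**Lemma 3.** *There are a rational $\gamma\in(0,1)$, an integer $P$, and a rational symmetric Laurent polynomial $e$ with $\|e\|_1\le1/8$, such that the following holds. For every $\omega$ there is a square summable scalar sequence $w\ge0$ for which $\nu=(1+e)w$ satisfies*

$$
\nu_k\ge0,\qquad\nu_kw_k=0,\qquad w_k\le9/16\qquad(k\ge0).\tag{4}
$$

*The values $w_k$ with $k<0$ are $O(1)$, vanish for $k<-P$, and are computable in polynomial time. If $\mathsf M$ halts, then $w_0=\frac12+\vartheta\gamma^{8N}/16$ and $w_k=0$ for $k\ge(4N+3)P$. Otherwise $w_0=\frac12$, and $\nu_k\ne0$ for infinitely many $k\ge0$.*

*Proof.* Put $v=z-a$. Then $v\ge0$, and $z_j^\top v_j=0$ for $j\ge0$. The symmetric operator

$$
E=\begin{bmatrix}\mathcal W^\star\mathcal W-\mathcal W-\mathcal W^\star&\mathcal W^\star\\ \mathcal W&0\end{bmatrix}
\quad\text{satisfies}\quad
(I+E)\begin{bmatrix}z\\v\end{bmatrix}=\begin{bmatrix}v\\z\end{bmatrix}.
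$$

Let $w'$ consist of three copies of $(z,v)/16$, with $m$ components in total, and let $E'=\frac12(\mathbf 1\mathbf 1^\top-I_3)\otimes E$. Then $(I+E')w'$ consists of three copies of $(v,z)/16$. Write $E'=\sum_{|l|\le2}E'(l)S^l$. Each $E'(l)$ has zero diagonal and entries of modulus at most $C\gamma$, where $C$ is an integer independent of $\gamma$.

Set $s_i=4^{i-1}-1$ for $i=1,\dots,m$, and $P=4^m$. By uniqueness of base-four expansions, a sum of two, or of three, of the $s_i$ determines its summands, even modulo $P$. Let $\mathcal D$ be the set of integers congruent modulo $P$ to some $s_i-s_{i'}$. A nonzero residue in $\mathcal D$ determines the pair $(i,i')$. We may therefore define

$$
e_{lP+s_i-s_{i'}}=E'_{ii'}(l),\qquad e_k=2C\gamma\quad\text{if }k\notin\mathcal D\text{ and }|k|<3P,
$$

with all other coefficients zero. This $e$ is symmetric, and $\|e\|_1\le12PC\gamma\le1/8$ for small $\gamma$.

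Put $w_{jP+s_i}=w'_{j,i}$, and call these times *used*. Put $w_k=0$ at all other times. At used times $\nu$ agrees with $(I+E')w'$. All the claims now follow from Lemma 2, except that $\nu_k\ge0$ at an unused time $k$.

For such a $k$, at most two indices $i$ satisfy $k-s_i\in\mathcal D$. Indeed, suppose that

$$
k\equiv s_i+s_a-s_b\equiv s_{i'}+s_{a'}-s_{b'}\pmod P.
$$

Then $\{i,a,b'\}=\{i',a',b\}$ as multisets. Since $k$ is unused, $b\notin\{i,a\}$. Hence $b=b'$ and $i'\in\{i,a\}$.

Group the terms of $\nu_k=\sum_{j,i}e_{k-jP-s_i}w'_{j,i}$ into triples belonging to the three copies of one nonnegative value. If a coefficient in a triple is negative, its lag is less than $9P/4$ in modulus. All three lags are then less than $3P$ in modulus, and at least one lies outside $\mathcal D$. That coefficient equals $2C\gamma$, while the other two are at least $-C\gamma$. Every triple thus has a nonnegative sum. ∎

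### B. The plant

We take $\mathcal U=[-1,1]$ and

$$
\psi=1+S^7+S^{14},\qquad\Phi=\psi^\star\psi=\sum_{|i|\le2}(3-|i|)S^{7i}.
$$

Since $(1-S^7)\psi=1-S^{21}$, the nonzero eigenvalues of $A$ are simple roots of unity. The plant is therefore Lyapunov stable.

Let $F=\sum_{|l|<7}(1-|l|/7)S^l\ge0$ be the Fejér kernel, and define

$$
\theta=\frac{1+e(1)}2+\frac1{288},\qquad
H=1+e(S^{42})+\theta(F-1),\qquad
G=\Phi H+\frac{S^{21}+S^{-21}}{32}.\tag{5}
$$

Here $e(1)$ is the sum of the coefficients of $e$. On the unit circle we have $H\ge\frac78-\theta>\frac14$ and $S^{21}+S^{-21}=2-|1-S^7|^2\Phi\ge2-4\Phi$. Hence

$$
G\ge\tfrac18\Phi+\tfrac1{16}.\tag{6}
$$

We set $R=1/8$ and fix $n>\max\{\deg G,21\}$ and $Q\succ0$ according to Lemma 1.

**Lemma 4.** *Every state can be steered to zero in finite time with admissible inputs, and $V(x)=O((1+\|x\|)^3)$.*

*Proof.* The free response $y^0$ has period 21 from $t=-14$ onward and is bounded by $2\|x\|_\infty$. Let $M=\lceil42\|x\|_\infty\rceil+1$ and $y_t=(1-t/M)_+\,y^0_t$ for $t\ge0$. Then $|(\psi y)_t|\le(7+14)\cdot2\|x\|_\infty/M\le1$. This trajectory has the stated cost. ∎

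### C. A reference trajectory

Assume that $\mathsf M$ halts on $\omega$. Define three sequences of period 21:

| $t \bmod 21$ | $p_t$ | $\mu_t$ | $\sigma_t=\mu_t+\frac23p_t$ |
|---|---|---|---|
| $0,7,14$ | $0$ | $-1$ | $-1$ |
| $1,\dots,6$ | $-2$ | $1/3$ | $-1$ |
| all others | $1$ | $1/3$ | $1$ |

Note that $\psi p=\psi^\star p=0$ and that $\mu$ has period 7. Spread out $w$ by setting $w^\uparrow_{42k+14}=w_k$ and $w^\uparrow_t=0$ at all other times. Define $\nu^\uparrow$ in the same way. For a positive multiple $T$ of 21, let

$$
f_t=\frac{\mu_t}9-\frac{(T-t)^2p_t}{441}+w^\uparrow_t.\tag{7}
$$

The next lemma shows that $\psi^\star f$ satisfies the optimality conditions exactly until shortly before time $T$. The sequence $\bar g$ plays the role of the multiplier.

**Lemma 5.** *There are constants $c_0,c_1$ such that, if $T\ge c_0N$, there are an admissible trajectory $\bar y$ with input $\bar u$ and a finitely supported sequence $(\bar g_t)_{t\ge0}$ with the following properties.*

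*(a) $\bar y_t=(\psi^\star f)_t$ for $-n\le t<T$, $\bar y_t=0$ for $t\ge T+c_1$, and $\bar u_0=w_0-1$.*

*(b) $\bar g_t(u-\bar u_t)\ge0$ for all $t\ge0$ and all $u\in[-1,1]$.*

*(c) If $7\nmid t$ and $0\le t<T$, then $\bar u_t=\sigma_t$ and $|\bar g_t|\ge|\bar g_{t+21}|$. If $7\mid t$ and $T/2\le t<T$, then $\bar u_t=\sigma_t$ and $\bar g_t=0$.*

*(d) The residual $r_t=(G\bar y-\psi^\star\bar g)_t$, $t\ge0$, vanishes for $t<T-c_1$, and $\|r\|\le c_1$.*

*Proof.* Choose $c_0$ so large that $T\ge4n$ and that $w^\uparrow$, $\psi^\star w^\uparrow$, $\Phi w^\uparrow$ and $Gw^\uparrow$ vanish for $t\ge T/2$.

Using $p_{t\pm14}=p_{t\mp7}$ and $p_{t-7}+p_{t+7}=-p_t$, we find

$$
\sum_{|i|\le2}(3-|i|)(T-t-7i)^2p_{t+7i}=-294\,p_t.
$$

Since $\Phi\mu=9\mu$, the input that generates $\psi^\star f$ is

$$
\Phi f=\sigma+\Phi w^\uparrow.\tag{8}
$$

Substitution in (5) gives $Gf=g+(\frac23H-\frac1{16})p$, where

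$$
g_t=\big((H+\tfrac1{144})\mu\big)_t-\frac{(T-t)^2p_t}{7056}+(Gw^\uparrow)_t.\tag{9}
$$

Because $\psi^\star p=0$, it follows that

$$
G\psi^\star f=\psi^\star g.\tag{10}
$$

Suppose that $7\mid t$ and $t\ge0$. The coefficients of $F-1$ sum to 6, so $(H\mu)_t=-1-e(1)+2\theta=1/144$. The first two terms of (9) therefore vanish. The sequence $\Phi(F-1)w^\uparrow$ also vanishes at multiples of 7. Write $t=42k+14+7i$ with $k\ge0$ and $-2\le i\le3$. Then

$$
\big((\Phi f)_t,\ g_t\big)=
\begin{cases}
\big(-1+(3-|i|)w_k,\ (3-|i|)\nu_k\big),&|i|\le2,\\[2pt]
\big(-1,\ (w_k+w_{k+1})/32\big),&i=3.
\end{cases}
$$

By (4), this input is admissible, $g_t\ge0$, and $g_t>0$ only if the input equals $-1$.

Suppose that $7\nmid t$. Then $(\Phi f)_t=\sigma_t=\operatorname{sign}p_t$ and

$$
-\sigma_tg_t=|p_t|(T-t)^2/7056+O(1).
$$

For a suitable constant $c$ and all $t<T-c$, this quantity is positive and exceeds its value at $t+21$.

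Let $\bar g_t=g_t$ for $0\le t<T-c$, and $\bar g_t=0$ afterwards. Let $\bar y=\psi^\star f$ before time $T$. The state reached at time $T$ depends neither on $T$ nor on $\omega$, and we steer it to zero by Lemma 4. This gives (a) to (c). By (10), $r$ is supported within a constant distance of $T$, where $\bar y$ and $\bar g$ are $O(1)$. This gives (d). ∎

The residual near time $T$ has only an exponentially small effect at time zero. The proof is in Appendix C.

**Lemma 6.** *Let $\bar y+\delta$ be the optimal trajectory from the initial state of $\bar y$. There are constants $c_2$ and $q\in(0,1)$ such that $\|\delta\|\le c_2$ and $|\delta_0|\le c_2q^T$.*

Choose an integer $c_3\ge c_0$, divisible by 21, such that $c_2q^{c_3N}<\gamma^{8N}/16$ for all $N\ge1$. The reduction is as follows.

> **Algorithm 1** (Initial state for a given computation)
>
> **Require:** a word $\omega$ on which $\mathsf M$ halts, and a bound $\bar N\ge N$ written in binary.
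>
> 1. Set $T=c_3\bar N$.
> 2. Compute $w_k$ for $-P\le k<0$ by Lemma 3.
> 3. Return $x_{\rm init}=((\psi^\star f)_{-1},\dots,(\psi^\star f)_{-n})$.

Step 3 uses $f_t$ only for $t<14$, and hence $w_k$ only for $k<0$. The algorithm thus runs in time polynomial in $|\omega|+\log\bar N$, without running $\mathsf M$.

## IV. Complexity results

**Theorem 1 (Main Theorem).** *There are an integer $n$ and rational weights $Q\succ0$, $R>0$ such that problem (1) for the plant*

$$
y_t+y_{t-7}+y_{t-14}=u_t,\qquad|u_t|\le1,\qquad x_t=(y_{t-1},\dots,y_{t-n})
$$

*satisfies Assumption 1 and has the following properties.*

*(i) Deciding whether $|\kappa(x)|<\frac12$ for a given $x\in\mathbb Q^n$ is EXPTIME-complete. In particular, it cannot be done in polynomial time.*

*(ii) This question can be decided in time polynomial in $\ell(x)$ and $\|x\|$. For no $d$ and no $\varepsilon\in(0,1)$ can it be decided in time*

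$$
O\big(\ell(x)^d\,(1+T^\star(x)+\|x\|)^{1-\varepsilon}\big).
$$

*There are also $n$, $Q\succ0$ and $R>0$, all rational, such that the delay line $y_t=u_t$ with $0\le u_t\le1$ satisfies Assumption 1 and has the following property.*

*(iii) It is undecidable, given $x\in\mathbb Q^n$, whether $T^\star(x)<\infty$. It is also undecidable whether $\kappa(x)=\frac12$.*

*Proof.* Let $L_1$ and $L_2$ be the languages of Appendix A. Apply Section III to a machine $\mathsf M$ that decides $L_1$ or $L_2$ according to the first bit of its input. Assumption 1 follows from Lemma 4.

(i) Let $x_{\rm init}$ be the output of Algorithm 1. By Lemmas 3, 5 and 6,

$$
\kappa(x_{\rm init})=\bar u_0+\delta_0=-\frac12+\frac{\vartheta\gamma^{8N}}{16}+\delta_0,\qquad|\delta_0|<\frac{\gamma^{8N}}{16}.
$$

Hence $|\kappa(x_{\rm init})|<\frac12$ if and only if $\mathsf M$ accepts. For $L_1$ we can take $\bar N$ with $\log\bar N$ polynomial in $|\omega|$, which gives a polynomial-time many-one reduction. Membership in EXPTIME follows from the upper bound in (ii), since $\|x\|\le2^{O(\ell(x))}$.

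(ii) The upper bound is proved in Appendix D. For the lower bound, note that $\psi^\star$ cancels the quadratic growth in (7), so $\|x_{\rm init}\|=O(T)$. By Lemmas 5(a) and 6, the optimal states satisfy $\sum_{t\ge T+c_1+n}\|x_t\|^2\le nc_2^2$. Within a constant number of further steps they therefore enter a ball from which the unconstrained law is admissible forever, and hence optimal. Thus $T^\star(x_{\rm init})\le T+O(1)$.

For words of length $k$ and the language $L_2$, we can take $T=O(2^k)$. An algorithm with the stated running time would then decide $L_2$ in time $k^{O(1)}2^{(1-\varepsilon)k}=O(2^k/k^2)$. This contradicts the choice of $L_2$.

(iii) Let $\mathsf M$ be a machine with an undecidable halting problem. Take $e$ from Lemma 3, and apply Lemma 1 with $\psi=1$, $G=1+e$ and $R=1/2$. Assumption 1 holds because $A$ is nilpotent. Let $x=(w_{-1},\dots,w_{-n})$. For every admissible $u=w+\delta$ of finite cost, (3) and (4) give

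$$
J(u)-J(w)=\sum_{t\ge0}\nu_tu_t+\tfrac12\langle\delta,G\delta\rangle\ge0.
$$

So $w$ is optimal, and $\kappa(x)=\frac12$ if and only if $\mathsf M$ does not halt.

If $\mathsf M$ halts, the state reaches zero and $T^\star(x)<\infty$. Conversely, if $T^\star(x)<\infty$, the tail of $w$ minimizes the unconstrained cost. By (3), $\nu_t=(Gw)_t=0$ for all $t\ge T^\star(x)$, so $\mathsf M$ halts by Lemma 3. ∎

## V. Computational aspects and finite accuracy

### A. Scope of the lower bounds

**Remark 1 (Source of the difficulty).** In Theorem 1 every state is feasible, the cost is strongly convex, and the answer is one bit. The bounds therefore arise neither from feasibility nor from the length of the output. The dimension $n$ is fixed but very large, and we have not tried to reduce it.

**Remark 2 (Modes on the unit circle).** The plant in (i) cannot be replaced by a fixed Schur stable one with $Q\succ0$. For such a plant $V(x)=O(\|x\|^2)$, so $V$ decreases geometrically along optimal trajectories. A horizon $O(\log(2+\|x\|))$ then suffices, and the method of Appendix D runs in polynomial time.

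**Remark 3 (Setpoints on the bound).** Active steady-state input constraints are treated in [19] by converging approximations. Point (iii) shows that no general test can recognize when a finite horizon is exact. The standing assumption of [8] asks for an interior origin only for the state constraints. Its finite-horizon conclusions also need this property for the input constraints.

### B. Finite accuracy

The margin in Theorem 1(i) is exponentially small in the horizon, so that theorem concerns exact solution. If the plant is part of the instance, even a coarse answer is hard.

**Theorem 2.** *Consider instances $(A,B,Q,R,x)$ of (1), encoded in binary, with $A$ Schur stable and the single constraint $u_t\ge-1$. Under the promise that either $\kappa(x)=-1$ or $\kappa(x)\ge1$, deciding which holds is PSPACE-complete. Hardness persists when the Hessian of the cost with respect to the input sequence has its spectrum in $[\frac12,\frac32]$.*

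The proof is in Appendix E. On the hard instances, an infinite-dimensional projected gradient step of unit length halves the error. Unless $\mathrm P=\mathrm{PSPACE}$, good conditioning and a small iteration count therefore do not yield a polynomial-time method.

## VI. Conclusion

The constrained LQR law of a fixed plant can require exponential time to evaluate, even with one saturating input and no state constraints. The time needed grows almost linearly with the horizon at least, so the dependence on the horizon in existing exact methods cannot be removed in general. Moving the setpoint onto the bound makes exact evaluation undecidable, and constant accuracy is PSPACE-complete when the plant varies. We leave open the complexity of constant accuracy for a fixed plant, and the smallest dimension in which Theorem 1 holds.

## Appendix A: Required results

We use the following standard facts.

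1. *Fejér–Riesz theorem.* A real symmetric Laurent polynomial of degree $d$ that is nonnegative on the unit circle equals $q^\star q$ for a real polynomial $q$ of degree at most $d$.
2. There is an EXPTIME-complete language $L_1$, and $\mathrm P\ne\mathrm{EXPTIME}$ [21].
3. *Time hierarchy.* There is a language $L_2$ that is decidable in time $O(2^k)$ on words of length $k$, but not in time $O(2^k/k^2)$ [20].
4. Truth of quantified Boolean formulas is PSPACE-complete. Nondeterministic polynomial space equals PSPACE, by Savitch's theorem [21].
5. A convex QP with rational data can be solved exactly in polynomial time [22].

## Appendix B: Simulation by a rectifier network

We prove Lemma 2. Replace each tape of $\mathsf M$ by two binary stacks, coding the blank by zeros. This costs a constant factor in time. Each nonhalting state $q$ inspects the top bit $b$ of one stack. The rule $(q,b)$ pops that stack or pushes a bit onto it, and selects the next state. The accepting and the rejecting state have no rules, and the initial state is neither of them.

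As in [14], encode a stack $b_1b_2\dots$ by a number, here $s=\sum_i3b_i4^{-i}\in[0,1]$. Encode the state by its indicator vector $\chi$, and use $\iota=\sum_q\chi_q$ in place of the constant one. One step is computed by four layers of rectified linear forms. Nonnegative values are copied to the next layer where needed.

1. For each stack compute $(4s-\iota)_+$ and $(4s-2\iota)_+$. Their difference is the top bit.
2. Compute the rule indicators $\beta_{q,1}=(\chi_q+\text{top}-\iota)_+$ and $\beta_{q,0}=(\chi_q-\text{top})_+$.
3. For each rule and each stack compute $(s'-4(\iota-\beta_{q,b}))_+$. Here $s'$ is the value prescribed by the rule: $s$ for an untouched stack, $4s-3b\iota$ for a pop, and $(s+3b'\iota)/4$ for a push of $b'$. Since $s'\le4$, the result is $s'$ for the active rule and zero for the others.
4. Sum these values to obtain the new stacks, and sum the appropriate rule indicators to obtain the new $\chi$.

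Arranging the layers cyclically gives a recursion $\zeta_{j+1}=(W_0\zeta_j)_+$, in which $\zeta_{4j}$ holds the configuration after $j$ steps. We have $\|W_0\zeta_j\|_\infty\le7$ throughout. If the machine halts after $N$ steps, then $\zeta_j=0$ for $j\ge4N+3$.

Put $\xi_j=\gamma^j\zeta_{j+1}$ for $j\ge-1$. Let $\xi^+$ and $\xi^-$ be the coordinates of the accepting and rejecting states in the configuration layer. Let $\eta_{-1}=1/\gamma$, and $\eta_j=0$ otherwise. Take $z=(d,c^+,c^-,\eta,\xi)$, with $d$ and $c^\pm$ zero at negative times, and $\xi_j=0$ for $j<-1$. The equations for $j\ge0$, which define $W_1$ and $W_2$, are

$$
\begin{aligned}
\xi_j&=(\gamma W_0\xi_{j-1})_+,&
c_j^\pm&=\big(\gamma(c^\pm_{j+1}+\xi^\pm_{j-1}-\eta_{j-1})\big)_+,\\
\eta_j&=(0)_+,&
d_j&=\big(\gamma(8\eta_{j-1}+c^+_{j+1}-c^-_{j+1})\big)_+.
\end{aligned}
$$

If the machine does not halt, take $c^\pm=0$, which gives $d_0=8$. If it halts, the only nonzero value of $\xi^\pm$ is $\gamma^{4N-1}$, at $j=4N-1$ in the channel of the outcome. In that channel take $c_j=\gamma^{8N-j}$ for $1\le j\le4N$, and let all other values of $c^\pm$ be zero. The equations hold, and $d_0=8+\vartheta\gamma^{8N}$.

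The matrix $W_2$ reads only $c^\pm$, which vanish for $j\le0$. Hence $a_j=0$ for $j<0$. The remaining claims follow from the displayed formulas. ∎

## Appendix C: Decay of the terminal error

We prove Lemma 6. By (3), $\delta$ minimizes

$$
\mathcal E(\delta)=\tfrac12\langle\delta,G\delta\rangle+\langle\bar g,\psi\delta\rangle+\langle r,\delta\rangle
$$

over square summable sequences that vanish for $t<0$ and satisfy $|\bar u+\psi\delta|\le1$. The middle term is nonnegative by Lemma 5(b), and $\mathcal E(\delta)\le\mathcal E(0)=0$. With (6), this gives $\|\delta\|\le32\|r\|\le32c_1$.

Let $\Omega(s)=\sum_{t<s}\delta_t^2$. For an integer $s$ with $T/2+21\le s\le T-c_1$, define $\alpha\ge0$ by $\alpha^2=\Omega(s+2n)-\Omega(s-2n)$. We claim that

$$
\Omega(s-2n)\le c\,\alpha^2\tag{11}
$$

for a constant $c$. If $\alpha>1$, this follows from the bound on $\|\delta\|$. So assume $\alpha\le1$.

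We build a competitor that postpones all input deviations before time $s$ to the block $I=\{s-21,\dots,s-1\}$. Let $\Delta=\psi\delta$ and $\Sigma_t=\sum_{i\ge0}\Delta_{t-21i}$. Since $(1-S^7)\psi=1-S^{21}$,

$$
\delta_t=\Sigma_t-\Sigma_{t-7}.\tag{12}
$$

Let $\lambda$ be the least value of $\Sigma$ at the three multiples of 7 in $I$. Define

$$
\Delta'_t=\begin{cases}0,&t<s-21,\\ \Sigma_t-\lambda\mathbf 1_{\{7\mid t\}},&t\in I,\\ \Delta_t,&t\ge s,\end{cases}
$$

and let $\delta'$ be the solution of $\psi\delta'=\Delta'$ that vanishes at negative times. Applying (12) to both sequences shows that $\delta'_t=\delta_t$ for $t\ge s-14$, and $\delta'_t=\Delta'_t$ for $t<s-14$.

*Admissibility.* If $7\nmid t$ and $t<s$, then $\sigma_t\Delta_t\le0$, and hence $\sigma_t\Sigma_t\le0$. Together with the choice of $\lambda$, this gives $\sigma_t\Delta'_t\le0$ throughout $I$.

Each residue class modulo 7 has three points in $I$, and zero lies in the convex hull of the three corresponding values of $\Delta'$. For the class of zero this follows from the choice of $\lambda$. For the other classes it holds because $\sigma$ takes both signs. By (12), consecutive values in a class differ by at most $\alpha$. Thus $|\Delta'_t|\le2\alpha\le2$ on $I$. Since $\bar u=\sigma$ on $I$, the input $\bar u+\Delta'$ is admissible.

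*Linear terms.* We have $\langle r,\delta'\rangle=\langle r,\delta\rangle$ by Lemma 5(d). Multiples of 7 below $s$ contribute zero to $\langle\bar g,\Delta'\rangle$, and a nonnegative amount to $\langle\bar g,\Delta\rangle$. Every other time $0\le t<s$ contributes $|\bar g_t||\Delta_t|$ to the latter. Postponing this deviation by a multiple of 21 does not increase its weight, by Lemma 5(c). Hence $\langle\bar g,\Delta'\rangle\le\langle\bar g,\Delta\rangle$.

*Quadratic term.* Optimality now gives $\langle\delta,G\delta\rangle\le\langle\delta',G\delta'\rangle$. Write $\delta=\delta^-+\delta^+$ and $\delta'=\beta+\delta^+$, where $\delta^+$ is the common part on $t\ge s-14$. The sequence $\beta$ has at most seven nonzero entries, each at most $2\alpha$ in modulus. Therefore

$$
\tfrac1{16}\|\delta^-\|^2\le\langle\delta^-,G\delta^-\rangle\le\langle\beta,G\beta\rangle+2\langle\beta-\delta^-,G\delta^+\rangle=O(\alpha^2).
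$$

The last step holds because $\deg G<n$, so the cross term involves only entries within distance $n$ of $s-14$. This proves (11).

Inequality (11) says that $\Omega(s-2n)\le\frac c{c+1}\Omega(s+2n)$. We iterate it over the allowed range of $s$ in steps of $4n$. There are at least $T/(8n)-O(1)$ steps, so

$$
\delta_0^2\le(32c_1)^2\Big(\frac c{c+1}\Big)^{T/(8n)-O(1)}.\qquad∎
$$

## Appendix D: The upper bound in Theorem 1

Choose an open ellipsoid $\mathcal S=\{x:x^\top P_{\rm LQ}x<\varrho\}$ on which $|K_{\rm LQ}x|\le1$. It is invariant under the unconstrained law, and $V(x)=\frac12x^\top P_{\rm LQ}x$ on $\mathcal S$. By Lemma 4 and $Q\succ0$, the optimal state at time $\bar T=\lceil c(1+\|x\|_\infty)^3\rceil$ lies in $\mathcal S$, for a suitable constant $c$. Since $\mathcal S$ is open, the first $\bar T$ optimal inputs are a local minimizer of the QP with horizon $\bar T$ and terminal cost $\frac12x^\top P_{\rm LQ}x$. By convexity they are its global minimizer. This is the classical argument of [4], [5].

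It remains to deal with the irrational entries of $P_{\rm LQ}$. As the unique positive definite solution of a rational Riccati equation, this matrix has entries in a fixed real number field, say of degree $d$. The unsaturated inputs solve a nonsingular linear system over that field. By Cramer's rule, each of the numbers $u_0\pm\frac12$ is a quotient of algebraic integers of the field whose conjugates have modulus at most $2^D$. Here $D$ is polynomial in $\bar T$ and $\ell(x)$. A nonzero algebraic integer has field norm at least one in modulus. Each of the two numbers is therefore zero or at least $2^{-dD}$ in modulus.

The QP is $R$-strongly convex on a bounded box. Rounding $P_{\rm LQ}$ to a positive definite rational matrix with polynomially many bits thus moves the minimizer by less than $2^{-dD}/3$. Solving the rounded QP exactly decides the question. ∎

## Appendix E: Proof of Theorem 2

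Notation in this appendix is independent of Section III.

*Step 1: A feedforward network.* Let $\varphi_0(v_1,\dots,v_k)$ be a propositional formula, and let $\varphi_l=\neg\exists v_l\,\varphi_{l-1}$ for $l=1,\dots,k$. Every quantified Boolean formula can be put in the form $\varphi_k$ by adding dummy variables. We construct a network of polynomial size,

$$
z_i=(a_i)_+,\qquad a_i=h_i+\sum_{i'<i}W_{ii'}z_{i'},\qquad i=1,\dots,m.\tag{13}
$$

Its signals are indexed by $j\ge0$ and extended by zero. Each $W_{ii'}$ has the form $\alpha\sum_{l\ge0}\rho^lS^{\pm l}$ with rational $\alpha$ and rational $0\le\rho<1$; the case $\rho=0$ is a constant gain. Each source $h_i$ is a rational combination of $1$ and the sinusoids

$$
\varsigma_b(j)=-2^b\sin\big(\pi(j+\tfrac12)/2^b\big),\qquad0\le b<3k.
$$

Since $|\varsigma_b|\ge1$, the signal $(\varsigma_b)_+-(\varsigma_b-1)_+$ is the binary digit of $j$ of weight $2^b$. Boolean gates are given by $(a+a'-1)_+$ and $1-a$. We can thus compute the parity $v_l(j)$ of the octal digit of weight $8^{l-1}$, and the indicator $\iota_l(j)$ of $8^l\mid j+1$. By induction we compute

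$$
o_l(j)=\iota_l(j)\,\varphi_l(v_{l+1}(j),\dots,v_k(j)).
$$

Boolean gates give $o_0$. Given $o_{l-1}$, put $M=8^{l-1}$. Let $o'$ equal $o_{l-1}$ when the octal digit of weight $M$ is 6 or 7, and zero otherwise. Put $f=\sum_{i\ge0}\rho^iS^io'$ with $\rho=1-1/(2M)$, so that $\frac12\le\rho^M\le\exp(-\frac12)$.

Suppose that $\iota_l(j)=1$. The terms $i=0$ and $i=M$ contain the two values of $\varphi_{l-1}$ to be combined, with weights at least $\frac12$. The other terms total at most $\sum_{i\ge8}\exp(-i/2)<\frac14$. So $(4f-1)_+-(4f-2)_+$ is the disjunction of the two values. This expression is nonnegative at all times, and therefore

$$
o_l=\big(\iota_l-(4f-1)_++(4f-2)_+\big)_+.
$$

For the last unit take $a_m=4\sum_{i\ge0}\rho^iS^{-i}o_k-1$, with $\rho=1-1/(2\cdot8^k)$. Then $a_m(0)\ge1$ if $\varphi_k$ is true, and $a_m(0)=-1$ otherwise.

*Step 2: One input.* Put $s_i=2m(m-i)^2+(m-i)$ and $P=4m^3$, so that $s_m=0$. A sum $s_i+s_{i'}$ is less than $P$. It determines the sum and the sum of squares of $m-i$ and $m-i'$, and hence the two indices. The nonzero differences $s_i-s_{i'}$ are thus distinct modulo $P$. Define a symmetric kernel by

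$$
\mathcal K_{\pm(lP+s_i-s_{i'})}=\gamma^{i-i'}W_{ii'}(l)\qquad(i>i'),
$$

where $W_{ii'}(l)$ is the coefficient of $S^l$, and let its other coefficients vanish. Put $\bar h_{jP+s_i}=\gamma^ih_i(j)$, and $\bar h_t=-1$ at all other times.

Let $\Gamma\ge2$ bound $\sum\|W_{ii'}\|_1$ and every $\|h_i\|_\infty$, and let $\Gamma'=\Gamma^{m+1}$. Choose a rational $\gamma>0$ of polynomial bit length with

$$
\gamma\le1/(2\Gamma'),\qquad\sum_l(1+|l|)|\mathcal K_l|\le\tfrac12.\tag{14}
$$

By contraction, $\bar u=(\mathcal K\bar u+\bar h)_+$ has a unique bounded solution on $t\ge0$. It satisfies $\|\bar u\|_\infty\le2\gamma\Gamma\le1$, so it vanishes outside the times $jP+s_i$. Write $\bar u_{jP+s_i}=\gamma^iz'_i(j)$. Then $z'_i=(a'_i)_+$, where

$$
a'_i=h_i+\sum_{i'<i}W_{ii'}z'_{i'}+\sum_{i'>i}\gamma^{2(i'-i)}W_{i'i}^\star z'_{i'}.
$$

Let $Z=\max_i\|z'_i\|_\infty$. Comparing with (13), induction on $i$ gives $\|z_i\|_\infty\le\Gamma'$ and $\|a'_i-a_i\|_\infty\le\gamma^2\Gamma'Z$. Hence $Z\le2\Gamma'$ and $\|a'_i-a_i\|_\infty\le\frac12$. With $\Lambda=8\gamma^{-m}$, the number $\Lambda(\mathcal K\bar u+\bar h)_0=8a'_m(0)$ is at least $4$ if $\varphi_k$ is true, and at most $-4$ otherwise.

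*Step 3: Stable rational sources.* In the sources, replace the modes $1$ and $\exp(\pm\mathrm i\pi/2^b)$ by nearby Gaussian rationals strictly inside the unit disc, and round their coefficients, preserving conjugate pairs. We have $|\lambda^j-\lambda'^j|\le j|\lambda-\lambda'|$ on the closed disc. Polynomially many bits therefore give a sequence $h$ with $|h_t-\Lambda\bar h_t|\le t+1$. Each pair of modes on each residue class modulo $P$ is generated by a cyclic register with $2P$ states. So $h$ is the free response of a rational Schur stable system of polynomial size.

Consider the problem

$$
\text{minimize}\quad\tfrac12\langle u,(1-\mathcal K)u\rangle-\langle h,u\rangle\quad\text{over }u\in l^2(\mathbb N),\ u\ge-1.\tag{15}
$$

Its Hessian has spectrum in $[\frac12,\frac32]$, and its minimizer satisfies $u=\max\{-1,\mathcal Ku+h\}$. By (14), $\mathcal K$ has gain at most $\frac12$ in the norm $\sup_t|u_t|/(t+1)$. In this norm, the distance $D$ between $u$ and $\Lambda\bar u$ satisfies $D\le D/2+2$, since the change of source and the change of bound each contribute at most one. Hence $D\le4$, and $(\mathcal Ku+h)_0$ is within $3$ of $8a'_m(0)$. Therefore $u_0\ge1$ if $\varphi_k$ is true, and $u_0=-1$ otherwise.

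*Step 4: Realization.* The part of $\mathcal K$ with positive lags is a sum of at most $m^2$ terms $\alpha\mathcal F$ with disjoint supports, where $\mathcal F=(1-\rho)S^d/(1-\rho S^P)$ and $d\ge1$. By (14), $\sum|\alpha|\le\frac14$. We have

$$
\begin{aligned}
-2\alpha\langle u,\mathcal Fu\rangle&=|\alpha|\Big(\|u-\operatorname{sign}(\alpha)\mathcal Fu\|^2+\tfrac{\rho}{(1-\rho)^2}\|(1-S^P)\mathcal Fu\|^2-2\|u\|^2\Big),\\
-2\langle h,u\rangle&=\tfrac14\|u-4h\|^2-\tfrac14\|u\|^2-4\|h\|^2.
\end{aligned}
$$

The first identity follows from $|1-\rho\zeta|^2=(1-\rho)^2+\rho|1-\zeta|^2$ for $|\zeta|=1$. Up to a constant, twice the cost in (15) is thus $R\|u\|^2$, with $R=\frac34-2\sum|\alpha|\ge\frac14$, plus a nonnegative combination of squared norms of outputs of a stable rational system. Storing each output in one additional state gives an instance of (1) of polynomial size. This proves hardness.

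*Step 5: Membership.* The solution of $X-A^\top XA=I$ has polynomial bit length. Hence $\|A^t\|\le2^q(1-2^{-q})^t$, with $q$ polynomial in the size of the instance. Let $V^\pm$ be the optimal values under the additional constraint $\pm u_0\ge0$. By the promise and strong convexity, one of them equals $V(x)$ and the other is at least $V(x)+R/2$. It suffices to approximate both within $R/10$.

Comparison with $u=0$ shows that both optimizers satisfy $\sum_t(u_t^2+\|x_t\|^2)\le2^{\rm poly}$. Within exponentially many steps, the state is therefore so small that switching to $u=0$ increases the cost by less than $R/40$. By stability, rounding errors in inputs and states are amplified by at most $2^{\rm poly}$ over such a horizon.

A nondeterministic machine can thus guess the inputs one at a time, with polynomially many bits each. It stores only a counter, the rounded state and the accumulated cost. At the end it adds the cost of the free response, found from a Lyapunov equation. Savitch's theorem and bisection then approximate $V^\pm$ in polynomial space. ∎
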